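# ROQ: Replicated Queues and the Price of a Black Box in Cooperative $k$-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The QuACK reduction of Howson, Filippi and Pike-Burke runs an arbitrary single-agent bandit algorithm on a network of $m$ agents. Its group regret exceeds the single-agent regret by at most a graph-dependent coefficient times the sum of the gaps. We ask for the smallest coefficient that any reduction can offer on a given graph, and show that it is governed by an assignment problem. Let $\Lambda$ be the maximum, over permutations $\sigma$ of the agents, of the total number of relays needed to send a message from each $v$ to $\sigma(v)$. On every connected graph, the smallest coefficient lies between $\Lambda$ and $\Lambda+(m-1)/2$. It equals $\Lambda$ whenever the maximising permutation is unique, as on even cycles and hypercubes, and it equals the upper end on complete graphs. The upper bounds come from a leaderless reduction whose clocks are offset by a dual solution of the assignment problem. The lower bounds hold for all network policies, even those that know the single-agent algorithm and have unlimited computation and bandwidth.

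## 1 Introduction

In a stochastic bandit problem, a learner repeatedly chooses one of $k$ actions and observes a random reward. In the cooperative version, $m$ learners face the same actions and exchange observations along the edges of a graph. Over $n$ rounds they make $mn$ plays, so a single learner with $mn$ plays is the natural benchmark.

Howson et al. (2024) showed that a network can nearly match this benchmark, whichever algorithm $\pi$ the single learner uses. In their reduction, QuACK, a leader runs $\pi$ on queues of rewards collected by its followers. With the best leader, the group regret $R_G$ and the single-agent regret $S_\pi$ satisfy
$$R_G(n)\le S_\pi(mn)+3D\sum_a\Delta_a,\qquad D=\min_v\sum_w d_{vw},$$
where $d_{vw}$ is the graph distance and $\Delta_a$ is the gap of action $a$.

The coefficient $3D$ does not depend on the algorithm, the environment or the horizon. Every graph therefore has a best such coefficient, which measures what it costs to distribute an arbitrary learner over that graph. We call it the *price of a black box*. We determine it to within half a play per agent on every graph, and exactly on several standard families.

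### 1.1 Related Work

*Queuing reductions* originate in work on delayed feedback (Joulani et al., 2013; Mandel et al., 2015). Besides QuACK, black-box methods for networks exist for duelling bandits (Raveh et al., 2024) and adversarial bandits (Qiu et al., 2026). To our knowledge, $3D$ is the best published coefficient that applies to every stochastic bandit algorithm, and no lower bound on the coefficient has been given.

*Algorithm-specific analyses* can avoid distances altogether. Barnea et al. (2025) show that cooperative successive elimination has individual regret $O(m^{-1}\sum_{a:\Delta_a>0}\log(n)/\Delta_a+k^2+k\sqrt{\log n})$ on every connected graph. They and Madhushani et al. (2021) also prove minimax lower bounds. These results hold up to constant factors in the leading term, so they do not determine the additive cost of matching a given algorithm on every instance. We show that distances cannot be avoided for that task.

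*Replication* of a deterministic program on a commonly ordered input goes back to Lamport (1978). A warm-up algorithm of Barnea et al. (2025) applies this idea to bandits, with every agent ignoring samples more recent than the diameter. Zhang et al. (2017) reduce the choice of clock offsets between the servers of an interactive application to weighted bipartite matching. Our upper bound combines this connection with the queues of QuACK. Our main lower bound uses the secret sharing of Shamir (1979), composed as in Benaloh and Leichter (1988).

### 1.2 Contributions

- We give a leaderless reduction, ROQ, with coefficient $\Lambda+(m-1)/2$ on every graph and $\Lambda$ when the maximising permutation is unique (Theorem 1). This is always below $2D$. On random regular graphs it improves on $3D$ by a factor tending to three.
- We prove that no reduction has a coefficient below $\Lambda$, on any graph and for any $k\ge2$ (Theorem 2). This is our main result.
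- We prove that Bernoulli rewards with equal gaps already force an excess regret of order $D\sum_a\Delta_a$ (Theorem 3). The additive term of QuACK, including its dependence on $k$, therefore has the optimal order on every graph.

## 2 Problem Setting

Let $G$ be a connected undirected graph on $V=\{1,\dots,m\}$, with $m\ge2$, and let the actions be $1,\dots,k$, with $k\ge2$. In round $t$, each agent $v$ plays an action $A_t^v$ and receives a reward $X_t^v$. We call the pair $(v,t)$ a *slot*.

**Assumption 1.** An environment $\nu$ assigns to each action $a$ a distribution $P_a$ with finite mean $\mu_a$. Each play of $a$ returns a fresh independent sample from $P_a$.

Messages cross one edge at the end of each round. The number of relays between $v$ and $w$ is
$$e_{vw}=\max\{d_{vw}-1,0\}\le m-2 .$$
The *view* of the slot $(w,t)$ consists of the slots $(v,s)$ with $s<t-e_{vw}$. These are the slots whose outcomes can reach $w$ before it plays in round $t$. By the triangle inequality, a view that contains a slot also contains the view of that slot.

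**Assumption 2.** The agents know $G$ and share a random seed. A network policy chooses each action as a measurable function of the seed and of the actions and rewards in the slot's view.

The graph and the seed can be distributed before play begins, at the stage where QuACK elects its leader.

### 2.1 Measuring Performance

Let $\Delta_a=\max_{a'}\mu_{a'}-\mu_a$, and let $T_a(n)$ count the plays of $a$ by all agents in $n$ rounds. The group regret is $R_G(n)=\sum_a\Delta_a\mathbb E[T_a(n)]$. The regret $S_\pi(N)$ of a single-agent algorithm $\pi$ over $N$ plays is defined in the same way.

Call $\Gamma$ *admissible* if, for every $\pi$ and $n$, some network policy satisfies
$$R_G(n)\le S_\pi(mn)+\Gamma\sum_a\Delta_a\quad\text{in every environment.}\tag{1}$$
The *price of a black box*, $\Gamma_k(G)$, is the infimum of the admissible values. The policy may depend arbitrarily on $\pi$ and $n$, which only strengthens the lower bounds. Our reduction needs neither the horizon nor the code of $\pi$.

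Our bounds involve the largest and the average displacement of a permutation of $V$:
$$\Lambda=\max_\sigma\sum_v e_{v\sigma(v)},\qquad \bar\Lambda=\frac1m\sum_{v,w}e_{vw}.$$

## 3 A Leaderless Reduction

Our reduction is called ROQ, for *replicated offset queues*. Every agent runs a copy of $\pi$, and all copies read the same rewards in the same order. The order is chosen to keep as few plays as possible in transit.

By duality for the assignment problem (Egerváry, 1931; Kuhn, 1955), there are vectors $\phi,\psi\in\mathbb R^m$ with
$$\phi_v+\psi_w\ge e_{vw}\ \text{ for all }v,w,\qquad\sum_v(\phi_v+\psi_v)=\Lambda,\tag{2}$$
and they can be taken to be integral. We call any solution of (2) a pair of *offsets*. Every maximising permutation $\sigma$ satisfies $\phi_v+\psi_{\sigma(v)}=e_{v\sigma(v)}$ for all $v$.

Give the slot $(v,t)$ the *decision time* $t-\psi_v$ and the *delivery time* $t+\phi_v$. Since $\phi_v+\psi_v\ge0$, no slot is delivered before it is decided.

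For real $x$, define the *request* $\rho(x)$ as follows. Place the rewards delivered strictly before $x$ in one queue per action, in order of delivery, with ties broken by agent. Run $\pi$ with the shared seed, and answer each of its choices from the front of the corresponding queue. Then $\rho(x)$ is the first choice that finds its queue empty.

> **Algorithm 1: ROQ, for agent $w$**
>
> Input: the algorithm $\pi$, offsets $(\phi,\psi)$ and the shared seed.
>
> For $t=1,2,\dots$:
> 1. In order of delivery, append to the queues the new rewards $X_s^v$ with $s+\phi_v<t-\psi_w$.
> 2. Advance the local copy of $\pi$ until it chooses an action whose queue is empty.
> 3. Play this action, which is $\rho(t-\psi_w)$.
> 4. Broadcast $(w,t,A_t^w,X_t^w)$.

An optional *random start* improves the expected regret. Take integral offsets and shift them so that $\min_w\psi_w=0$. Then $\phi\ge0$ and $\Psi=\sum_w\psi_w\le\Lambda$. Exactly $\Psi$ slots have decision time at most zero, and these play action $1$. Each integer $x\ge1$ is the decision time of exactly $m$ slots, which form *batch* $x$.

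Using shared randomness independent of that of $\pi$, draw $U$ uniformly from the vectors in $\{0,\dots,m-1\}^k$ whose sum is divisible by $m$. The first $x_0=\sum_aU_a/m$ batches play each action $a$ exactly $U_a$ times. Each later batch $x$ plays $\rho(x)$.

### 3.1 Message-Passing Protocol

By (2), the condition $s+\phi_v<t-\psi_w$ implies $s<t-e_{vw}$. Step 1 therefore uses only slots in the agent's view. Forwarding each tuple once, when it first arrives, delivers everything in time and sends at most $m$ tuples along each direction of an edge per round. This is more communication than QuACK uses, and every agent now has to run $\pi$.

The timing of QuACK with leader $\ell$ corresponds to $\phi_v=e_{v\ell}$ and $\psi_w=d_{\ell w}$. These vectors satisfy the inequalities in (2), so weak duality gives
$$\Lambda\le2D-(m-1).\tag{3}$$
A leader is thus one feasible solution of the dual problem, and ROQ uses an optimal one.

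### 3.2 Theoretical Analysis

For each action $a$, take a *tape* of independent samples from $P_a$, independent of the other tapes and of the seed. Let $T'_a$ count the choices of $a$ in the first $mn$ steps of $\pi$ when it reads its rewards from the tapes. Then $S_\pi(mn)=\sum_a\Delta_a\mathbb E[T'_a]$.

**Lemma 1.** *ROQ can be coupled with the tapes so that the following holds. If $\rho(x)=a$ and fewer than $mn$ slots are delivered before $x$, then at most $T'_a-1$ of them played $a$.*

*Proof.* The action of a slot depends only on the seed and on slots delivered strictly earlier. We may therefore generate the slots in order of delivery, giving each the next unread entry on the tape of its action. This produces the correct law (Lattimore and Szepesvári, 2020, Section 4.6).

The queues hold initial segments of the tapes, so the computation of $\rho(x)$ is an initial part of the run of $\pi$ on the tapes. Within $mn$ steps, that run consumes every queued reward of $a$ and then chooses $a$ once more. ∎

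Call a slot *pending* at $x$ if its decision time is at most $x$ and its delivery time is at least $x$. Let $b\le m$ be the largest number of entries of $\phi$ that share a fractional part.

**Lemma 2.** *At most $\Lambda+b$ slots are pending at any time $x$.*

*Proof.* Agent $v$ has at most $\lfloor x+\psi_v\rfloor-\lceil x-\phi_v\rceil+1$ pending slots. Sum over $v$ and reorder the first terms by a maximising permutation $\sigma$. Since $\psi_{\sigma(v)}=e_{v\sigma(v)}-\phi_v$, the sum is
$$\sum_v\Big(e_{v\sigma(v)}+\lfloor x-\phi_v\rfloor-\lceil x-\phi_v\rceil+1\Big)=\Lambda+|\{v:x-\phi_v\in\mathbb Z\}|.\qquad∎$$

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every $\pi$ and $n$.*

1. *Without the random start, $T_a(n)\le T'_a+\Lambda+b-1$ almost surely for every $a$.*
2. *If the maximising permutation is unique, there are offsets with $b=1$. With these, ROQ satisfies (1) with $\Gamma=\Lambda$.*
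3. *With the random start, ROQ satisfies (1) with $\Gamma=\Lambda+(m-1)/2$.*

*Proof.* For the first claim, let $x$ be the largest decision time of a play of $a$ in the first $n$ rounds. If there is none, the claim is trivial. The slots delivered before $x$ lie in the view of that play, so there are fewer than $mn$ of them. Every play of $a$ is either delivered before $x$ or pending at $x$. Now add the bounds of Lemmas 1 and 2.

For the second claim, let $\sigma$ be the maximiser, and raise $e_{vw}$ by $1/m$ whenever $w\ne\sigma(v)$. Every other permutation had value at most $\Lambda-1$ and gains at most one, so the optimum is still $\Lambda$. A dual optimum for the raised weights satisfies (2), with slack at least $1/m$ whenever $w\neq\sigma(v)$. We may thus add any $\eta_v\in[0,1/m)$ to $\phi_v$ and subtract it from $\psi_{\sigma(v)}$. A generic choice makes the fractional parts distinct.

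For the third claim, let $M_a\ge T_a(n)$ count the slots assigned action $a$ whose decision time is at most $\max\{n,x_0\}$, including those that fall after round $n$. Every batch after the first $x_0$ plays a single action, so
$$M_a\equiv U_a+\Psi\,1\{a=1\}\pmod m.$$
We also have
$$M_a\le T'_a+\Lambda+m-1.\tag{4}$$
If some batch $x\in(x_0,n]$ plays $a$, this follows from Lemmas 1 and 2 at the last such $x$. Otherwise $M_a\le U_a+\Psi\le m-1+\Lambda$.

As $k\ge2$, the variable $U_a$ is uniform modulo $m$, and it is independent of $T'_a$. The slack in (4) is therefore a non-negative integer that is uniform modulo $m$, so its mean is at least $(m-1)/2$. Multiplying by $\Delta_a$ and summing over $a$ completes the proof. ∎

The first claim holds almost surely, so it also transfers high-probability regret bounds.

## 4 Lower Bounds

A network policy is not obliged to simulate $\pi$. Its agents could read the data in different orders, guess the rewards in transit, or follow an unrelated algorithm with similar regret. Our main result shows that none of these options beats the assignment bound.

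**Theorem 2.** *For every connected graph and every $k\ge2$, we have $\Gamma_k(G)\ge\Lambda$. This remains true if (1) is only required for finitely supported rewards in $[0,1]$.*

*Proof.* See Appendices A.1 and A.2. ∎

In the construction, rewards carry shares of secrets, and each secret may reveal the optimal action. A single agent stops exploring when a secret has just been unlocked by unusually few samples. Almost every recent sample is then essential, and a missing one is too hard to guess. An agent in the network can afford to stop only after it has seen all the essential samples.

Suppose each agent $v$ stops in round $t_v$. Its last $t_v-t_{\sigma(v)}+e_{v\sigma(v)}$ samples were not seen by $\sigma(v)$ before that agent stopped, so they were wasted. Summing over $v$ cancels the stopping times and leaves $\Lambda$.

These environments are artificial, and they force the cost on only one action. Our second lower bound uses Bernoulli rewards and the stay-with-a-winner rule of Robbins (1952), and it forces a cost on every suboptimal action at once.

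**Theorem 3.** *Fix $G$, $k\ge2$ and $\kappa\ge0$. Let $p\to0$ and $n=\lceil p^{-3}\rceil$. Let $\nu_0$ have Bernoulli rewards with means $(1-p,\dots,1-p,1-p/2)$. For $1\le a<k$, obtain $\nu_a$ by raising the mean of action $a$ to one. Let $\pi$ play the actions $1,\dots,k-1$ in turn, each until it returns a zero, and then play $k$ forever.*

*If a network policy satisfies $R_G(n)\le S_\pi(mn)+\kappa p$ in each of $\nu_1,\dots,\nu_{k-1}$, then in $\nu_0$*
$$R_G(n)\ge S_\pi(mn)+\Big(\bar\Lambda+\frac{m-1}2-O(p)\Big)\sum_a\Delta_a,$$
*where the implied constant depends only on $m$, $k$ and $\kappa$. In particular, $\Gamma_k(G)\ge\bar\Lambda+(m-1)/2$.*

*Proof.* See Appendix A.3. ∎

## 5 Instances of the Bounds

**Corollary 1.** *For every connected graph and every $k\ge2$,*
$$\max\Big\{\Lambda,\ \bar\Lambda+\frac{m-1}2\Big\}\le\Gamma_k(G)\le\Lambda+\frac{m-1}2 .$$
*If the maximising permutation is unique, then $\Gamma_k(G)=\Lambda$. In all cases, $D/2\le\Gamma_k(G)<2D$.*

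*Proof.* The first two statements combine Theorems 1–3. The last follows from (3), together with $\bar\Lambda\ge D-(m-1)$ and $D\ge m-1$. ∎

| Graph | Coefficient $3D$ of QuACK | Price $\Gamma_k(G)$ |
|---|---|---|
| Complete | $3(m-1)$ | exactly $(m-1)/2$ |
| Cycle, $m\ge4$ even | $3m^2/4$ | exactly $m^2/2-m$ |
| Hypercube, $m\ge4$ | $\frac32m\log_2m$ | exactly $m\log_2m-m$ |
| Star, $m\ge3$ | $3(m-1)$ | within $2$ of $\frac32(m-1)$ |
| Square grid, even side | $\frac32m^{3/2}$ | within $m$ of $m^{3/2}$ |
| Random $r$-regular, fixed $r\ge3$ | $(3+o(1))\,m\log_{r-1}m$ | $(1+o(1))\,m\log_{r-1}m$ |

On the complete graph, $\Lambda=\bar\Lambda=0$. On even cycles and hypercubes, the antipodal map is the unique maximiser. On the star, $\Lambda=m-1$ and $\bar\Lambda=(m-1)(m-2)/m$. On the grid, reflection through the centre gives $\Lambda\ge m^{3/2}-m$, while $2D=m^{3/2}$.

The last row holds with high probability. The diameter of a random $r$-regular graph is $(1+o(1))\log_{r-1}m$ (Bollobás and Fernandez de la Vega, 1982), and counting the vertices in a ball gives $D\ge(1-o(1))\,m\log_{r-1}m$.

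## 6 Conclusion

The cost of distributing an arbitrary bandit algorithm over a graph is the value of an assignment problem, up to half a play per agent. An optimal permutation gives the lower bound, and an optimal dual solution gives the algorithm.

Two questions remain. We do not determine $\Gamma_k(G)$ within the interval of Corollary 1 for every graph, although both ends of the interval occur. We also do not know the best coefficient when rewards are known to be Bernoulli, which lies between $\bar\Lambda+(m-1)/2$ and $\Lambda+(m-1)/2$. Our lower bounds concern the worst single-agent algorithm and use small gaps, so particular algorithms may be cheaper to distribute.

## Appendix A: Missing Proofs

Throughout, we list slots by round and then by agent, and write $[s]=\{1,\dots,s\}$.

### A.1 Proof of Theorem 2

Theorem 3, which is proved independently, covers the case $\Lambda=0$. Assume $\Lambda\ge1$, and fix a $\Gamma$ that is admissible for finitely supported rewards in $[0,1]$. Let $\lambda$ be a large integer. Asymptotic notation refers to $\lambda\to\infty$ with $G$, $k$ and $\Gamma$ fixed, and is uniform over network policies.

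**Parameters.** Set
$$H=\lambda^{\Lambda+2},\qquad L=\lambda H,\qquad q=3H,$$
$$\alpha_h=q^{1-L}\binom{h+L-1}{L-1}\quad(0\le h<q),\qquad J=\big\lceil\sqrt\lambda/\alpha_H\big\rceil .$$
We have $\alpha_h\le1$ and $\alpha_{h-1}/\alpha_h=h/(h+L-1)$. Hence
$$J\alpha_{H-x}\le2\lambda^{1/2-x}\quad(0\le x\le H),\qquad J\alpha_{H+\Lambda}=O(\lambda^{\Lambda+1/2}).\tag{5}$$

Draw $s$ independent uniform *labels* from $[L]$, and reduce their count vector modulo $q$. After subtracting $s$ from the first coordinate, this is an irreducible aperiodic random walk on the zero-sum subgroup of $\mathbb Z_q^L$, so it converges to the uniform law.

We may therefore choose a multiple $B\ge4Lq$ of $q$ with the following property. For all $s\ge B/2$, every vector in $\mathbb Z_q^L$ with sum $s$ modulo $q$ has probability between $\frac12q^{1-L}$ and $2q^{1-L}$. Finally, set
$$N_j=jB+H,\qquad n=\lambda N_J,\qquad N=mn.$$

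**Locks.** For a set $I$ of labelled samples, let $C_i(I)$ count those with label $i$. Call $C_i(I)\bmod q$ the *residue* of label $i$. Say that $I$ *opens lock* $j$ if
$$\sum_i q\lfloor C_i(I)/q\rfloor\ge jB.$$
This property passes to supersets. We identify samples with their indices in a sequence of labels, and record two facts.

**(F1)** *Let $I$ be a fixed set of size $jB+h$, with $j\ge1$ and $0\le h<q$. Condition on any labels that leave at least $B/2$ of those in $I$ independent and uniform. Then $I$ opens lock $j$ with probability in $[\alpha_h/2,2\alpha_h]$.*

Indeed, $I$ opens lock $j$ exactly when its residues sum to $h$, and there are $\binom{h+L-1}{L-1}$ such residue vectors.

**(F2)** *Let $\ell(I)$ be the smallest label whose residue in $I$ is maximal. Suppose $I\subseteq[N_j+\Lambda]$ and $|I|\ge jB-1$. If $[N_j+\Lambda]$ opens lock $j$ and $I$ does not, then $\ell(I)$ occurs in $[N_j+\Lambda]\setminus I$.*

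Here at most $H+\Lambda+1$ labels are added, and some count reaches a new multiple of $q$. The residue of $\ell(I)$ in $I$ is thus at least $q-H-\Lambda-1>H+\Lambda$. The residues of $[N_j+\Lambda]$ sum to $H+\Lambda$, so this residue must change.

**Environments.** Let $\mathbb F$ be a large finite field. Let $\mathcal Z$ be the set of $z\in(q\mathbb Z_{\ge0})^L$ whose coordinate sum $|z|$ lies in $\{B,2B,\dots,JB\}$. A set $I$ opens lock $j\le J$ exactly when $C(I)\ge z$ coordinatewise for some $z\in\mathcal Z$ with $|z|=jB$.

For $\theta\in\{0,\dots,J\}$, define the *secrets* $s_z=1\{|z|=\theta B\}$. Independently for each $z$, draw polynomials $f_{z,i}$ over $\mathbb F$ of degree less than $z_i$, one for each $i$ with $z_i>0$, uniformly subject to $\sum_if_{z,i}(0)=s_z$.

Fix a small $\beta>0$. Each choice of $\theta$ and of the polynomials defines an environment:

- Action $1$ draws a uniform label $i\in[L]$ and an independent uniform *tag* $x\in\mathbb F\setminus\{0\}$. It returns $i$, $x$ and the *shares* $(f_{z,i}(x))_{z:z_i>0}$, encoded by a fixed injection as a number in $(0,\beta)$.
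- Every other action returns a Bernoulli$(\beta)$ reward if $\theta=0$, and zero if $\theta\ge1$. We call a play of any such action *idle*.

Fix the labels and tags of a set $I$, with the tags distinct. If $C(I)\ge z$, interpolation recovers $s_z$. Suppose instead that $C_i(I)<z_i$ for some $i$. Then some polynomial of degree less than $z_i$ vanishes on all tags with label $i$ and equals one at zero. Adding it to $f_{z,i}$ changes $s_z$ and changes no share in $I$.

Consequently, for $\theta\ge1$, a set that opens lock $\theta$ reveals a secret equal to one. The shares of a set that does not open lock $\theta$ have the same law under $\theta$ as under $0$.

**The single-agent algorithm.** The algorithm $\pi$ plays action $1$ until the first time $N_j$, with $1\le j\le J$, at which its samples open lock $j$. If there is no such time, it continues until time $N_J+Lq$, when lock $J$ is certainly open. It then plays action $1$ forever if it has recovered a secret equal to one, and action $2$ forever otherwise.

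**A single inequality.** Take a network policy that satisfies (1) for this $\pi$ and $n$. Let $T$ and $T^\pi$ count the plays of action $1$ by the network and by $\pi$.

If $\theta=0$, action $1$ is the only suboptimal action. If $\theta\ge1$, it is optimal and the other gaps are equal. Dividing (1) by the gap and then averaging over the polynomials gives
$$\mathbb E_0[T]\le\mathbb E_0[T^\pi]+\Gamma,\qquad\mathbb E_\theta[N-T]\le\mathbb E_\theta[N-T^\pi]+(k-1)\Gamma\quad(\theta\ge1).\tag{6}$$

Give each of the $N$ slots its own label, tag and Bernoulli$(\beta)$ coin in advance, and do the same for the $N$ steps of $\pi$. Choose $\mathbb F$ and $\beta$ so that, with probability at least $1-1/(\lambda N)$, all tags are distinct and all coins are zero. From now on we condition on this event. This changes each expectation in (6) by at most $1/\lambda$. The labels remain uniform, and independent of each other, the tags, the polynomials and the seed.

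Let $j(t)$ be the largest lock in $[J]$ opened by all the samples of action $1$ from rounds before $t$, or zero if there is none. Put $j^*=j(n+1)$.

For $\theta\ge1$, the event $\{A^w_t\ne1,\ j(t)<\theta\}$ has the same probability under $\theta$ as under $0$. To see this, fix the seed, labels and tags. The event is a disjoint union of transcripts of the first $t-1$ rounds. Each transcript that is consistent with the policy prescribes the shares of a set that does not open lock $\theta$, and it occurs exactly when those shares take the prescribed values. Therefore
$$\mathbb E_\theta[N-T]\ge\mathbb E_0\sum_{(w,t)\text{ idle}}1\{j(t)<\theta\}.\tag{7}$$
For $\pi$, the analogous relation is an equality, because under $\theta$ it never idles once lock $\theta$ is open.

Define the weights
$$c_0=\frac{2N_J}N=\frac2{m\lambda},\qquad c_j=\frac{N_J-N_j}{N-N_j}\quad(1\le j\le J).$$
Then $c_J=0$, and
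$$c_j-c_{j'}\ge\frac{j'-j}{4m\lambda J}\qquad(0\le j\le j'\le J).\tag{8}$$
For $j=0<j'$, this follows from $c_{j'}\le c_0/2$. For $j\ge1$, the difference equals $(N-N_J)(j'-j)B/[(N-N_j)(N-N_{j'})]$, which is at least $(j'-j)B/(2N)$, and $N\le2m\lambda JB$.

Let
$$\Phi=T+\sum_{(w,t)\text{ idle}}c_{j(t)},$$
and define $\Phi^\pi$ likewise. Multiply the inequality for $\theta\ge1$ in (6) by $c_{\theta-1}-c_\theta$, sum over $\theta$, and add the inequality for $\theta=0$. By (7),
$$\mathbb E_0[\Phi]\le\mathbb E_0[\Phi^\pi]+\Gamma+O(1/\lambda).\tag{9}$$
All remaining probabilities are taken under $\theta=0$.

If $\pi$ stops at some $N_j$, then $\Phi^\pi=N_j+(N-N_j)c_j=N_J$. Otherwise $\Phi^\pi=N_J+Lq$. By (F1), the second case has probability at most $(1-\alpha_H/2)^J\le e^{-\sqrt\lambda/2}$. Since $Lq$ is polynomial in $\lambda$,
$$\mathbb E_0[\Phi^\pi]\le N_J+o(1).\tag{10}$$

**The cost to the network.** Let $\xi_1,\dots,\xi_T$ be the labels of the network's plays of action $1$, in list order, and extend the sequence with independent uniform labels. A slot chooses its action before its label is seen. Hence the $\xi_i$ are independent and uniform, and at any stopping point in the list the remaining ones are independent of the past.

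If $j^*=0$, then $\Phi\ge c_0N=2N_J\ge N_J+\Lambda$. If $j^*\ge1$, the definition of the weights gives
$$\Phi-N_J=(1-c_{j^*})(T-N_{j^*})+Y,\qquad Y=\sum_{(w,t)\text{ idle}}\big(c_{j(t)}-c_{j^*}\big)\ge0.\tag{11}$$

Let $W=(N_{j^*}-T)_+$ if $j^*\ge1$, and $W=0$ otherwise. If $W=x\ge1$, then $x\le H$ and $[N_j-x]$ opens lock $j$ for some $j\le J$. By (F1) and (5),
$$\mathbb E_0[W]\le\sum_{x\ge1}4x\lambda^{1/2-x}=o(1).$$

**Lemma 3.** *The event $\mathcal E=\{j^*\ge1,\ T<N_{j^*}+\Lambda,\ Y<\Lambda\}$ has probability $o(1)$.*

In every case, $\Phi-N_J\ge(1-c_0)\Lambda\,1\{\mathcal E^c\}-W$. Lemma 3 thus gives $\mathbb E_0[\Phi]\ge N_J+\Lambda-o(1)$. Combining this with (9) and (10), and letting $\lambda\to\infty$, yields $\Gamma\ge\Lambda$. ∎

### A.2 Proof of Lemma 3

Set $K=2m^2$, $\delta=\lambda^{-\Lambda-1}$ and $g=4m\Lambda\lambda^{\Lambda+2}$. For large $\lambda$ we have $K\le H$ and $g\le L\le N_J$.

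Let $u_t$ count the plays of action $1$ before round $t$. The view of $(w,t)$ contains every slot of the rounds before $t-m+2$. It therefore misses at most $m^2$ slots of the rounds before $t$, and it contains the samples $[u_t-m^2]$.

We define four unlikely events and then show that they cover $\mathcal E$.

**$\mathcal B_1$: a lock opens early.** For some $j\le J$, lock $j$ is opened by a set $I$ with $[N_j-K]\subseteq I\subseteq[N_j+\Lambda]$ and $|I|<N_j$.

There are at most $2^{K+\Lambda}$ such sets for each $j$. By (F1) and (5), $\mathbb P(\mathcal B_1)=O(\lambda^{-1/2})$. Outside $\mathcal B_1$, no prefix shorter than $N_j$ opens lock $j$.

**$\mathcal B_2$: a label repeats.** For some $j\le J$, the prefix $[N_j+\Lambda]$ opens lock $j$ and two of its last $K+\Lambda$ labels coincide.

Conditioning on those labels and applying (F1) gives $\mathbb P(\mathcal B_2)\le2J\alpha_{H+\Lambda}(K+\Lambda)^2/L=o(1)$.

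**$\mathcal B_3$: a guess succeeds.** Some slot $(w,t)$ is one of the first $g$ idle plays of agent $w$, and the following holds for the set $I$ of samples in its view. The label $\ell(I)$ occurs at a slot of an earlier round outside the view, or among $\xi_{u_t+1},\dots,\xi_{u_t+K+\Lambda}$.

Fix $w$, $t$ and $r\le g$. Condition on the seed, the polynomials, the tags and the labels of the slots in the view. These determine $\ell(I)$, and also whether $(w,t)$ is the $r$-th idle play of $w$. Each of the at most $m^2+K+\Lambda$ labels in question is still uniform. For fixed $w$ and $r$, the events for different $t$ are disjoint. Therefore
$$\mathbb P(\mathcal B_3)\le mg(m^2+K+\Lambda)/L=O(1/\lambda).$$

**$\mathcal B_4$: a lock opens soon after $g$ idle plays.** Suppose the network as a whole makes at least $g$ idle plays. Let $u$ count the plays of action $1$ that precede the $g$-th one, and let $j_0$ be the least $j\ge1$ with $N_j>u$. The event is that one of the following holds:

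1. The prefix $[u]$ does not open lock $j_0$, but $[N_{j_0}+\Lambda]$ does.
2. The prefix $[N_j+\Lambda]$ opens lock $j$ for some $j\in(j_0,j_0+\delta J]$.

Condition on the history up to the $g$-th idle play. By (F1) and (5), the second case has probability at most $2\delta J\alpha_{H+\Lambda}=O(\lambda^{-1/2})$.

For the first case, condition further on the first $\max\{u,j_0B-1\}$ labels. If $[u]$ does not open lock $j_0$, then neither do these labels. By (F2), one specified label must then occur among the at most $H+\Lambda+1$ that remain. This has probability at most $(H+\Lambda+1)/L=O(1/\lambda)$.

Now suppose that $\mathcal E$ holds and none of $\mathcal B_1,\dots,\mathcal B_4$ does. Write $j=j^*$. The prefix $[T]$ opens lock $j$, so $N_j\le T<N_j+\Lambda$ and $[N_j+\Lambda]$ opens lock $j$. We reach a contradiction in four steps.

**Step 1: few idle plays come early.** The network makes $N-T\ge g$ idle plays, so $u$ is defined. Suppose $u<N_j$, so that $j_0\le j$. Since $\mathcal B_1$ fails, $[u]$ does not open lock $j_0$. Since $\mathcal B_4$ fails, $j>j_0+\delta J$.

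Each of the first $g$ idle plays has $j(t)\le j_0$, because $u<(j_0+1)B$. Now (8) gives $Y\ge g\delta/(4m\lambda)=\Lambda$, contrary to $\mathcal E$. Hence fewer than $g$ idle plays precede the $N_j$-th play of action $1$.

**Step 2: each agent waits until its own view opens the lock.** Let $t_0$ be the first round with $u_{t_0}\ge N_j-m^2$. Then $u_{t_0}<N_j-m^2+m$. By Step 1, fewer than $g$ idle plays precede round $t_0$, so $t_0\le N_J+1$.

As $T\le2N_J$ and $n=\lambda N_J$, every agent $w$ idles in some round from $t_0$ onwards. Let $t_w$ be the first such round. This play is among the first $g$ idle plays of $w$. Let $I_w$ be the set of samples in its view, so that $[N_j-K]\subseteq I_w\subseteq[T]$.

If $I_w$ did not open lock $j$, then (F2) would imply $\mathcal B_3$. So $I_w$ opens lock $j$, and $|I_w|\ge N_j$ because $\mathcal B_1$ fails. It follows that $m(t_w-t_0)\ge u_{t_w}-u_{t_0}>m^2-m$, and hence
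$$t_w\ge t_0+m.\tag{12}$$

**Step 3: the samples seen by all agents open the lock.** Let $I=\bigcap_wI_w$. Since $N_j+\Lambda<jB+q$ and each $I_w$ opens lock $j$,
$$\lfloor C_i(I_w)/q\rfloor=\lfloor C_i([N_j+\Lambda])/q\rfloor\quad\text{for all }i\text{ and }w.$$
Since $\mathcal B_2$ fails, each label occurs at most once at the indices in $(N_j-K,N_j+\Lambda]$. Thus $C_i(I)=\min_wC_i(I_w)$ for every $i$, and $I$ opens lock $j$. Since $\mathcal B_1$ fails, $|I|\ge N_j$.

**Step 4: at least $\Lambda$ samples are wasted.** Let $\sigma$ be a maximising permutation. Agent $v$ plays action $1$ in all of the rounds $t_0,\dots,t_v-1$. Its plays from round $t_{\sigma(v)}-e_{v\sigma(v)}$ onwards lie outside $I_{\sigma(v)}$, and this round is at least $t_0$ by (12). Therefore
$$T-|I|\ge\sum_v\big(t_v-t_{\sigma(v)}+e_{v\sigma(v)}\big)=\Lambda.$$
With Step 3, this gives $T\ge N_j+\Lambda$, contrary to $\mathcal E$. Hence $\mathcal E\subseteq\mathcal B_1\cup\dots\cup\mathcal B_4$. ∎

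### A.3 Proof of Theorem 3

Say that an action *fails* when it returns its first zero. Run the policy in all $k$ environments with the same seed and the same reward tapes, read in list order, except that tape $a$ is replaced by ones in $\nu_a$.

For $a<k$, let $g_a$ be the position of the first zero on the original tape $a$. It is geometric with parameter $p$ and independent of the run in $\nu_a$. The runs in $\nu_0$ and $\nu_a$ make the same plays up to and including the $g_a$-th play of $a$.

**Step 1: no action is skipped.** In $\nu_a$, the regret is the expected number of zeros, and $\pi$ sees at most $a-1$ of them. The number $Z_a$ of zeros seen by the network in $\nu_a$ therefore satisfies
$$\mathbb E[Z_a]\le a-1+\kappa p.\tag{13}$$
Each play of another action returns zero with probability at least $p/2$, so the expected number of such plays is $O(1/p)$. By Markov's inequality, $a$ is played at least $mn/2$ times in $\nu_a$ with probability $1-O(p^2)$. Also $\mathbb P(g_a>mn/2)=O(p^2)$.

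Hence the event $F_a$ that $a$ fails in $\nu_0$ has probability $1-O(p^2)$. By Wald's identity, the expected number of plays of $a$ in $\nu_0$ that are made while $a$ has not yet failed is
$$\mathbb P(F_a)/p=1/p-O(p).\tag{14}$$

**Step 2: the actions fail in order.** On $F=\bigcap_{a<k}F_a$, let $r_a$ count the actions in $[k-1]$ that fail before $a$ in $\nu_0$. The $r_a$ are a permutation of $0,\dots,k-2$, and $Z_a\ge r_a$.

For each $i<k$, the integer $\sum_{a\le i}(Z_a-a+1)$ is thus non-negative on $F$. It is always at least $-k^2$, and its mean is at most $k\kappa p$ by (13). So there is an event $F'\subseteq F$, of probability $1-O(p)$, on which all these sums vanish. On $F'$ we have $Z_a=a-1$ for all $a<k$, which forces $r_a=a-1$.

Fix $a<k$. In $\nu_a$, call a play *stray* if its action is not $a$ and it comes after all of $1,\dots,a-1$ have failed. Stray plays return at most $Z_a-(a-1)1\{F'\}$ zeros, and this quantity has mean $O(p)$. The expected number of stray plays is therefore $O(1)$.

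**Step 3: the failure occurs at a nearly uniform agent.** Call an integer $x$ *clean* if, in $\nu_a$, the $x$-th play of $a$ exists and is immediately followed in the list by $m^2$ further plays of $a$.

On $F'$, if $g_a$ is not clean, then the $g_a$-th play of $a$ is among the last $m^2$ plays of the run, or among the $m^2$ plays before a stray play. These positions are determined by the run in $\nu_a$, and their expected number is $O(1)$. The variable $g_a$ is independent of that run, and its atoms have mass at most $p$. So $g_a$ is clean with probability $1-O(p)$.

Two clean integers whose plays belong to the same agent differ by at least $m$. For each agent $v$, it follows that
$$\mathbb P(g_a\text{ is clean and its play belongs to }v)\le\frac{p}{1-(1-p)^m}=\frac1m+O(p).$$
These $m$ probabilities sum to $1-O(p)$, so each is also at least $1/m-O(p)$.

**Step 4: plays continue while the news travels.** With probability $1-O(p)$, the $m^2$ entries after position $g_a$ on tape $a$ are ones. Suppose this holds, that $g_a$ is clean, and that its play is the slot $(v,t)$.

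The later slots whose views omit $(v,t)$ are the slots $(w,t)$ with $w>v$ and the slots $(w,s)$ with $t<s\le t+e_{vw}$. There are $m-v+\sum_we_{vw}$ of them, and all lie among the next $m^2$ slots. Their views contain only one another and slots listed before $(v,t)$. By induction along the list, each of them sees the same outcomes in $\nu_0$ as in $\nu_a$, plays $a$, and receives a one.

Averaging over $v$ with Step 3, the expected number of plays of $a$ after it fails in $\nu_0$ is at least $\bar\Lambda+(m-1)/2-O(p)$. Adding (14) gives
$$\mathbb E[T_a(n)]\ge\frac1p+\bar\Lambda+\frac{m-1}2-O(p)\qquad(a<k).$$
In $\nu_0$, the algorithm $\pi$ plays each $a<k$ at most $1/p$ times in expectation, and these are exactly the suboptimal actions. Multiplying by the gaps and summing proves the stated inequality.

Finally, the gaps of each $\nu_a$ sum to at most $kp$. A policy that satisfies (1) therefore meets the hypothesis with $\kappa=k\max\{\Gamma,0\}$. Letting $p\to0$ gives $\Gamma\ge\bar\Lambda+(m-1)/2$. ∎
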